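# Local Hashing Is Order-Optimal for Every Low-Order Marginal Workload at Every Privacy Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Local Differential Privacy (LDP), the best protocols for a single categorical attribute are known. Real records have many attributes, and a large budget ε can be spent on them in many ways. We show that one simple way is always optimal up to a constant factor: each user samples a set of attributes and reports their joint value through Optimized Local Hashing or Optimized Unary Encoding. For every ε-LDP protocol, even a fully interactive one, some sampling distribution matches its error on all marginals of order at most $k$ simultaneously, within a factor that depends only on $k$. This holds for all ε, any number of attributes and any attribute sizes, provided that the protocol is unbiased or the population is polynomially large. The proof rests on a new weighted level-$k$ inequality for product spaces. For arbitrary linear queries and ε ≥ 1, we also show that one-round ε-LDP protocols are as accurate, up to universal constants, as non-private sketches with about $e^\epsilon$ values.

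## 1 Introduction

Local differential privacy lets an aggregator learn population statistics from users who do not trust it. Deployed systems use fairly large budgets; RAPPOR [2] was configured with ε between 4 and 8. Wang, Blocki, Li and Jha [1] showed how to use such a budget for one categorical attribute. Their Optimized Unary Encoding (OUE) and Optimized Local Hashing (OLH) estimate the frequency of a rare value with per-user variance
$$V=\frac{4e^\epsilon}{(e^\epsilon-1)^2},$$
whatever the domain size. They asked whether a better protocol exists, and listed itemset frequencies among the problems left for later work. For one attribute the optimal error has since been determined [3, 4].

An aggregator usually holds many questions, however, and wants to know how the answers are related. It asks for a *workload* of marginal tables, which overlap in arbitrary ways and involve attributes of very different sizes. A protocol could split the budget, sample attributes, report Fourier coefficients, encode the whole record with a code tailored to the workload, or adapt to earlier reports.

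For small ε, Edmonds, Nikolov and Ullman [5] characterized the best non-interactive protocol for every linear workload, up to logarithmic factors. For large ε, tight answers are known only for particular workloads, and they differ sharply. The error of a large histogram falls like $e^{-\epsilon}$, while that of many binary attributes falls like $1/\epsilon$ [6].

We determine the optimal error of every marginal workload of bounded order, at every ε. It is attained by what we call a *view protocol*. Each user draws a set $U$ of attributes from a fixed distribution and makes one call to OUE or OLH on their joint value. Protocols of this kind are already in use [8]. What is new is that no other protocol beats them by more than a constant.

The main difficulty is to handle every workload. After seeing a report, the aggregator's posterior on a uniformly random record has density at most $e^\epsilon$. The classical level-$k$ inequality [13, 14] bounds the *total* degree-$k$ Fourier weight of such a density. It does not say how that weight can be placed among the tables. We prove that every possible placement is dominated by one obtained from revealing a random set of attributes with at most $e^\epsilon$ joint values.

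Our contributions are as follows.

- We prove that view protocols dominate all ε-LDP protocols on marginals of order at most $k$, up to a factor depending only on $k$ (Theorem 3). The optimal error of any such workload is therefore given by an explicit convex program.
- We prove a weighted level-$k$ inequality, tight up to a constant for every choice of weights and alphabet sizes (Theorem 2).
- For arbitrary linear workloads, we show that OUE makes any $g$-valued sketch private at constant cost once $e^\epsilon$ is of order $g$ (Theorem 4). This extends to all workloads a correspondence between privacy and communication known for means and histograms [10].
- For all $k$-way tables over $D$ attributes of size $d$, we obtain the optimal error in closed form (Theorem 5).

**Roadmap.** Section 2 gives the model and recalls OUE and OLH. Section 3 analyzes view protocols. Section 4 proves the inequality, and Section 5 uses it to prove optimality. Section 6 treats arbitrary workloads. Section 7 gives guidelines, Section 8 discusses related work, and Section 9 concludes.

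## 2 Background and Existing Protocols

### 2.1 Local Differential Privacy Protocols

There are $n$ users, and user $j$ holds $x^j$ in a finite domain $\mathcal X$. A protocol may use public coins and many rounds, and may query a user repeatedly. Its *transcript* $\tau$ consists of the public coins and all messages. We take the set of transcripts to be finite.

**Definition 1 (LDP).** A protocol is ε-LDP if changing one user's value changes the probability of each transcript by a factor of at most $e^\epsilon$.

Users have independent private coins, so there are nonnegative functions $\pi_j$ with
$$\Pr[\tau\mid x^1,\dots,x^n]=\prod_{j}\pi_j(\tau,x^j).\tag{1}$$

**Problem Definition and Notation.** Except in Section 6, $\mathcal X=\mathbb Z_{d_1}\times\dots\times\mathbb Z_{d_D}$ with all $d_i\ge2$. For $S\subseteq[D]$ put
$$d_S=\prod_{i\in S}d_i,\qquad c_S=\prod_{i\in S}(d_i-1)\ge 2^{-|S|}d_S .$$

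The users' values are drawn independently from an unknown distribution $p$. The *marginal* $p_T$ is the law of the attributes in $T$. The error of an estimate $\hat p_T$ is
$$\mathrm{MSE}_T=\sup_p\ \mathbb E\sum_a\big(\hat p_T(a)-p_T(a)\big)^2 .$$

A *workload of order $k$* is a family $\mathcal W$ of nonempty sets of at most $k$ attributes. Let $\mathcal S$ be the family of nonempty subsets of its members, and let $N=\sum_{S\in\mathcal S}c_S$. Thus $N$ is at most the total number of cells in the workload.

Expectations and norms of functions on $\mathcal X$ refer to the uniform measure. A *density* is a nonnegative function with mean 1. The *support* of a character of $\mathcal X$ is the set of attributes on which it depends, and exactly $c_S$ characters have support $S$. We write $f^{=S}$ for the projection of $f$ onto their span. It depends only on $x_S$ and has mean zero in each attribute of $S$. The *degree* of $f$ is the largest $|S|$ with $f^{=S}\ne0$.

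The symbol $C_k$ denotes a positive constant that depends only on $k$ and may change from line to line.

### 2.2 OUE and OLH

**Encoding and Perturbing.** In OUE [1], a user with value $x$ in a domain of size $d$ sends $d$ independent bits. Bit $x$ equals 1 with probability $1/2$. Every other bit equals 1 with probability $1/(e^\epsilon+1)$. This is ε-LDP.

**Aggregation.** An affine rescaling of the bits gives uncorrelated variables $\tilde c(a)$ with
$$\mathbb E\,\tilde c(a)=\mathbf 1[a=x],\qquad \mathrm{Var}\,\tilde c(a)=V+\mathbf 1[a=x].\tag{2}$$

**Cost.** OLH hashes $x$ at random to one of $e^\epsilon+1$ symbols and applies randomized response to that symbol. When $e^\epsilon$ is an integer, this also gives (2), and the user sends only the hash function and one symbol. We use nothing beyond privacy and (2), so either protocol can serve.

Since $Ve^\epsilon=4/(1-e^{-\epsilon})^2$, we have
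$$1+Vd\le17\ \text{ if } 2\le d\le e^\epsilon,\qquad 1+Vd\le\tfrac54Vd\ \text{ if } d>e^\epsilon.\tag{3}$$

## 3 A Framework of View Protocols

A *view* is a set $U\subseteq[D]$. A view protocol is specified by a distribution $\nu$ on views. Define
$$\lambda_S(\nu)=\sum_{U\supseteq S}\frac{\nu(U)}{1+Vd_U},\qquad
\Phi_T(\nu)=\frac1{d_T}\sum_{\emptyset\ne S\subseteq T}\frac{c_S}{\lambda_S(\nu)} .$$

**Encoding and Perturbing.** The user draws $U\sim\nu$ independently of her value. She sends $U$ and an OUE report of $x_U$.

**Aggregation.** For a character $\chi$ with support $S\ne\emptyset$, each report gives
$$Y_\chi=\frac{\mathbf 1[S\subseteq U]}{(1+Vd_U)\lambda_S(\nu)}\sum_{a}\chi(a)\,\tilde c(a),$$
where $a$ ranges over the values of $x_U$. The aggregator averages $Y_\chi$ over the users and recovers each table by Fourier inversion.

**Theorem 1.** *A view protocol is ε-LDP. Whenever $\Phi_T(\nu)$ is finite, its estimate of $p_T$ is unbiased and $\mathrm{MSE}_T\le2\Phi_T(\nu)/n$.*

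*Proof.* Privacy is inherited from OUE. Given $x$ and $U\supseteq S$, equation (2) shows that $\sum_a\chi(a)\tilde c(a)$ has mean $\chi(x)$ and second absolute moment $2+Vd_U$. Hence $\mathbb E[Y_\chi\mid x]=\chi(x)$ and $\mathbb E|Y_\chi|^2\le2/\lambda_S(\nu)$. By Parseval's identity, the squared error of table $T$ is $1/d_T$ times the total squared error of the nonconstant characters supported in $T$. ∎

## 4 Bounding What One Report Reveals

Define the *cost* of an attribute as $\ell_i=\ln d_i$, and put $\ell(S)=\ln d_S$. For a real function $f$ and nonnegative weights $w=(w_S)_{S\subseteq[D]}$, let
$$\theta_S(f)=\frac{\|f^{=S}\|_2^2}{d_S},\qquad |f|_w^2=\sum_Sw_S\theta_S(f),\qquad
M_t(w)=\max_{\ell(U)\le t}\ \sum_{S\subseteq U}w_S .$$
Note that $|\cdot|_w$ is a seminorm.

**Theorem 2 (Weighted Level-$k$ Inequality).** *For every $k\ge0$ there is a constant $A_k$ with the following property. Let $t\ge0$, and let $w$ be supported on sets $S$ with $|S|\le k$ and $\ell(S)\le t$. Then every density $\varphi\le e^t$ satisfies*
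$$|\varphi|_w^2\le A_k\,M_t(w).$$

The bound is tight for every $w$, up to the constant. Indeed, $\varphi=d_U\mathbf 1[x_U=0]$ has $\theta_S(\varphi)=c_S/d_S\ge2^{-|S|}$ for all $S\subseteq U$.

We first treat attributes whose cost is small compared with $t$, by a moment argument. We then remove the costly attributes one at a time, by an entropy argument.

### 4.1 Changing the Budget

**Lemma 1.** *Let $w$ be supported on sets of size at most $k$.*

*(a) If these sets have cost at most $t$, then $M_{t+s}(w)\le(2s+k+2)^kM_t(w)$ for $s\ge0$.*

*(b) If they have cost at most $t/2$, where $t>0$, then $M_{Lt}(w)\le2(4L)^kM_t(w)$ for $L\ge1$.*

*Proof.* (a) Let $\ell(U)\le t+s$ and $h=\lceil s/\ln2\rceil\le2s+1$. If $|U|\le h+k$, then $U$ has at most $(h+k+1)^k$ subsets of size at most $k$, and each has weight at most $M_t(w)$. Otherwise delete $h$ uniformly random elements of $U$. The remaining set has cost at most $t$, and each subset of size at most $k$ survives with probability at least $(h+1)^{-k}$.

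(b) Let $\ell(U)\le Lt$, and keep each element independently with probability $1/(4L)$. Given that a set $S$ in the support is kept, the other kept elements have expected cost at most $t/4$. So with probability at least $\frac12(4L)^{-k}$, the set $S$ is kept and the total cost is at most $t$. Multiply by $w_S$ and sum over $S\subseteq U$. ∎

### 4.2 Sampling a View from Two Functions

Let $\psi,\psi'$ be real functions with $\|\psi\|_2=\|\psi'\|_2=1$. Draw a pair $(I,x)$, with $I\subseteq[D]$ and $x\in\mathcal X$, with probability $\psi^{=I}(x)^2/|\mathcal X|$. Independently draw $(I',x')$ in the same way from $\psi'$. Form a random view $U$ that contains

- each $i\in I\cap I'$ with $x_i=x'_i$, and
- each $i\in I\,\triangle\, I'$ independently with probability $1/d_i$.

**Lemma 2.** *If $h=h^{=S}$, then*
$$\big|\mathbb E[\psi h\psi']\big|\le\big(3^{|S|}\,d_S\Pr[S\subseteq U]\big)^{1/2}\,\|h\|_2 .$$

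*Proof.* Expand $\mathbb E[\psi h\psi']$ into the terms $\mathbb E[\psi^{=I}h\,\psi'^{=I'}]$. A term vanishes if some attribute lies in exactly one of $I,I',S$. The remaining terms are indexed by a partition $S=A\cup B\cup B'$ and a set $R$ disjoint from $S$, with
$$I=A\cup B\cup R,\qquad I'=A\cup B'\cup R.$$

Fix the partition. For a value $a$ of $x_A$, let
$$F(a)=\sum_R\mathbb E\big[(\psi^{=A\cup B\cup R})^2\mid x_A=a\big],$$
and define $F'(a)$ likewise from $\psi'$ and $B'$.

Once $x_A$ and $x_R$ are fixed, $\psi^{=I}$ and $\psi'^{=I'}$ depend on the disjoint variables $x_B$ and $x_{B'}$. Apply Cauchy–Schwarz over $(x_B,x_{B'})$, then over $(R,x_R)$, and finally over $a$. The terms of this partition contribute at most
$$\mathbb E_a\Big[\|h(a,\cdot)\|_2\sqrt{F(a)F'(a)}\Big]\le\|h\|_2\,\big(\mathbb E_a[F(a)F'(a)]\big)^{1/2}.$$

Let $\mathcal E$ be the event that the sampled sets satisfy $I\cap S=A\cup B$ and $I'\cap S=A\cup B'$. We have $F(a)=d_A\Pr[I\cap S=A\cup B,\ x_A=a]$, and similarly for $F'$. Therefore
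$$\mathbb E_a[F(a)F'(a)]=d_A\Pr[\mathcal E,\ x_A=x'_A]=d_S\Pr[\mathcal E,\ S\subseteq U].$$
The $3^{|S|}$ events $\mathcal E$ are disjoint. Cauchy–Schwarz over the partitions completes the proof. ∎

**Lemma 3.** *If $\psi$ and $\psi'$ have degree at most $\Delta$, then $\mathbb E\,e^{\ell(U)/2}\le e^{6\Delta}\|\psi'\|_4^2$.*

*Proof.* The point $x'$ has density $G=\sum_{I}(\psi'^{=I})^2$. We first bound $\|G\|_2$.

For $J\subseteq[D]$, let $P_J(z)=\sum_Iz^{|I\cap J|}\psi'^{=I}$, a polynomial in $z$ of degree at most $\Delta$. For $z\in[0,1]$, it is the average of $\psi'$ when each attribute of $J$ is resampled with probability $1-z$. So $\|P_J(z)\|_4\le\|\psi'\|_4$ on $[0,1]$.

By the extremal property of Chebyshev polynomials, a real polynomial of degree at most $\Delta$ that is bounded by 1 on $[0,1]$ is bounded by $(3+\sqrt8)^\Delta\le6^\Delta$ at $-1$. Applying this to linear functionals of $P_J$ gives $\|P_J(-1)\|_4\le6^\Delta\|\psi'\|_4$. For uniformly random $J$ we have $G=\mathbb E_J[P_J(-1)^2]$. Hence $\|G\|_2\le36^\Delta\|\psi'\|_4^2$.

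Now condition on both samples. The attributes of $I\triangle I'$ contribute an expected factor of at most $4^\Delta$ to $e^{\ell(U)/2}$. The others contribute at most
$$Z=\prod_{i\in I:\ x_i=x'_i}\sqrt{d_i}.$$
For fixed $(I,x)$ and *uniform* $x'$, the mean of $Z^2$ is at most $2^\Delta$. Since $x'$ is independent of $(I,x)$, Cauchy–Schwarz gives $\mathbb EZ\le2^{\Delta/2}\|G\|_2$ under its true law. Finally, $4\cdot\sqrt2\cdot36<e^6$. ∎

### 4.3 Cheap Attributes

**Lemma 4.** *Let $k\ge1$, and suppose that every attribute has cost at most $t/(2k)$. If $w$ is supported on nonempty sets of size at most $k$, then every density $\varphi\le e^t$ satisfies $|\varphi|_w^2\le C_kM_t(w)$.*

*Proof.* Put $\sigma=|\varphi|_w$, and assume $\sigma>0$. There is then at least one attribute, so $t\ge2\ln2>1$. Let
$$f=\sum_S\frac{w_S}{d_S}\varphi^{=S},\qquad \rho_r=\|f\|_{2r},\qquad r_0=\lceil t\rceil .$$
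By Jensen's inequality,
$$\sigma^2=\mathbb E[\varphi f]\le\big(\mathbb E[\varphi f^{2r_0}]\big)^{1/(2r_0)}\le\sqrt e\,\rho_{r_0}.\tag{4}$$

Choose an integer $r\ge r_0$ that maximizes $\rho_r/r^{k/2}$. One exists because $f$ is bounded. Then $\rho_{2r}\le2^{k/2}\rho_r$. Sample $U$ from
$$\psi=f^{r-1}/\|f^{r-1}\|_2,\qquad \psi'=f^r/\|f^r\|_2 .$$
Both have degree at most $kr$, and $\|\psi'\|_4=(\rho_{2r}/\rho_r)^r\le2^{kr/2}$.

Lemma 3 gives $\mathbb Ee^{\ell(U)/2}\le e^{7kr}$. Hence $\Pr[\ell(U)\ge14kr+2y]\le e^{-y}$ for $y\ge0$. Every set in the support of $w$ has cost at most $t/2$, so Lemma 1(b) gives
$$\mathbb E\sum_{S\subseteq U}w_S\le2\cdot4^k\,\mathbb E\big[(1+\ell(U)/t)^k\big]M_t(w)\le C_k(r/t)^kM_t(w).\tag{5}$$

We have $\mathbb E[\psi f\psi']=\rho_r^r/\rho_{r-1}^{r-1}\ge\rho_r$ and $d_S\|f^{=S}\|_2^2=w_S^2\theta_S(\varphi)$. Lemma 2, Cauchy–Schwarz and (5) now yield
$$\rho_r\le3^{k/2}\sum_Sw_S\sqrt{\theta_S(\varphi)\Pr[S\subseteq U]}\le C_k\,\sigma\,(r/t)^{k/2}\sqrt{M_t(w)} .$$
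By the choice of $r$, and since $r_0\le2t$, we get $\rho_{r_0}\le C_k\sigma\sqrt{M_t(w)}$. Substitute this into (4) and divide by $\sigma$. ∎

### 4.4 Attributes of Any Size

*Proof of Theorem 2.* We use induction on $k$. If $k=0$ or $t=0$, only $S=\emptyset$ carries weight, and $|\varphi|_w^2=w_\emptyset=M_t(w)$. So let $k\ge1$ and $t>0$, and write $M=M_t(w)$.

Order the attributes by increasing size. Call $i$ *costly* if $\ell_i>t/(2k)$. The empty set contributes at most $M$. The nonempty sets with no costly attribute contribute at most $C_kM$, by Lemma 4 applied to the marginal density of the other attributes. In each remaining set, the last attribute is costly.

Let $X$ have density $\varphi$. Let $K_i$ be the expected Kullback–Leibler divergence of the law of $X_i$ given $X_{<i}$ from the uniform law. By the chain rule, $\sum_iK_i=\mathbb E[\varphi\ln\varphi]\le t$. We will show that for every $i$,
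$$\sum_{S:\ \max S=i}w_S\theta_S(\varphi)\le C_kM\,\frac{K_i}{\ell_i}.\tag{6}$$
The sum of $K_i/\ell_i$ over costly $i$ is at most $2k$, so (6) proves the theorem.

**Using the induction hypothesis.** Fix $i$, and put $d=d_i$ and $t'=t-\ell_i$. We may assume $t'\ge0$, since otherwise the left side of (6) is zero. Define $w'_S=w_{S\cup\{i\}}$ for $S\subseteq[i-1]$. These weights are supported on sets of size at most $k-1$ and cost at most $t'$, and $M_{t'}(w')\le M$.

We claim that if $H$ is a function of $x_{<i}$ with $\mathbb E|H|\le\mu$ and $|H|\le\beta e^{t'}$, where $\mu\le\beta$, then
$$|H|_{w'}\le C_k\,\mu^{3/4}\beta^{1/4}\sqrt M .\tag{7}$$

By splitting into positive and negative parts and decreasing $\mu$, we may assume $H\ge0$ and $\mathbb EH=\mu>0$. Then $H/\mu$ is a density bounded by $e^{t'+s}$, where $s=\ln(\beta/\mu)\ge0$. The induction hypothesis and Lemma 1(a) give
$$|H|_{w'}^2\le\mu^2A_{k-1}(2s+k+1)^{k-1}M\le C_k\mu^2e^{s/2}M,$$
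which is (7).

**Splitting off attribute $i$.** Let $\varphi_{<i}$ and $\varphi_{\le i}$ be the densities of $X_{<i}$ and $X_{\le i}$. For $a\in\mathbb Z_d$, define the following functions of $x_{<i}$:
$$u_a=d\Pr[X_i=a\mid X_{<i}=x_{<i}]-1,\qquad
H_a=\frac{\varphi_{<i}\,u_a}{d}=\frac{\varphi_{\le i}(\cdot,a)-\varphi_{<i}}{d}.$$
Set $u_a=0$ where $\varphi_{<i}=0$. Then $-1\le u_a\le d-1$ and $|H_a|\le e^{t'}$.

For $S\subseteq[i-1]$ we have $\varphi^{=S\cup\{i\}}(\cdot,a)=d\,H_a^{=S}$. It follows that $\theta_{S\cup\{i\}}(\varphi)=\sum_a\theta_S(H_a)$. So the left side of (6) equals $\sum_a|H_a|_{w'}^2$.

Write $\mathbb E_\varphi$ for expectation over $X$, and let $\eta(u)=(1+u)\ln(1+u)-u$. Then $K_i=\sum_a\kappa_a$, where $\kappa_a=\mathbb E_\varphi[\eta(u_a)]/d$. It therefore suffices to prove
$$|H_a|_{w'}^2\le C_kM\kappa_a/\ell_i .$$
We split $H_a$ into two parts. We use the standard bounds $\eta(u)\ge\frac12u\ln(1+u)$ for $u\ge0$ and $\eta(u)\ge u^2/3$ for $|u|\le1$.

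**The part where $u_a>1$.** Apply (7) with $\beta=1$ and $\mu=\mathbb E_\varphi[(u_a/d)\mathbf 1[u_a>1]]$. The squared seminorm of this part is at most $C_kM\mu^{3/2}$.

For $1\le u\le d$ we have $\sqrt{u/d}\le3\ln(1+u)/\ln d$, as one sees by treating $u\ge\sqrt d$ and $u<\sqrt d$ separately. By Jensen's inequality,
$$\mu^{3/2}\le\mathbb E_\varphi\big[(u_a/d)^{3/2}\mathbf 1[u_a>1]\big]\le6\kappa_a/\ell_i .$$

**The part where $|u_a|\le1$.** Let $s^2=\mathbb E_\varphi[u_a^2\mathbf 1[|u_a|\le1]]$, so that $s^2\le3d\kappa_a$. If $s=0$ this part vanishes. Otherwise cut it into pieces. Piece 0 is where $|u_a|\le s$, and piece $j\ge1$ is where $2^{j-1}s<|u_a|\le2^js$.

Piece $j$ satisfies the conditions of (7) with $\mu=2^{1-j}s/d$ and $\beta=2^js$. Its seminorm is therefore at most $C_k2^{-j/2}s\,d^{-3/4}\sqrt M$. Summing over $j$ and squaring gives at most
$$C_kMs^2d^{-3/2}\le C_kM\kappa_a/\sqrt d\le C_kM\kappa_a/\ell_i .$$

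The triangle inequality combines the two parts and proves (6). ∎

## 5 Optimality of View Protocols

**Theorem 3 (Optimality).** *Let $\mathcal W$ be a workload of order $k$, and let $\epsilon>0$. Consider any ε-LDP protocol with $n$ users and any estimates $\hat p_T$. Suppose that either $n\ge(1+V)N^4$ or the estimates are unbiased. Then there is a distribution $\nu$ on views such that*
$$\mathrm{MSE}_T\ge\frac{\Phi_T(\nu)}{C_k\,n}\qquad\text{for every }T\in\mathcal W .$$
*Each view in the support of $\nu$ either belongs to $\mathcal S$ or has $d_U\le e^\epsilon$.*

By Theorem 1, the view protocol for $\nu$ then has at most $2C_k$ times the error of the given protocol, on every table at once.

*Proof.* We bound the Fisher information of the transcript, convert the bound into a view distribution, and compare errors.

**A parametric family.** Scaled real and imaginary parts of characters give real orthonormal functions $e_\gamma$ with $|e_\gamma|\le\sqrt2$. For each $S\in\mathcal S$, there are $c_S$ of them that span the characters with support $S$; we write $\gamma\sim S$ for these.

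For $z\in[-b,b]^N$ with $b=1/(3N)$, let $p_z$ have density $1+\sum_\gamma z_\gamma e_\gamma$. This density is at least $1/2$. Give the coordinates of $z$ independent priors with density $b^{-1}\cos^2(\pi z_\gamma/(2b))$. Each prior has Fisher information $\pi^2/b^2\le90N^2$.

Let $\mathcal I_\gamma$ be the Fisher information of the transcript about $z_\gamma$, averaged over the prior. Apply the van Trees inequality [12] to $z_\gamma$ with the other coordinates fixed, and then Jensen's inequality. Every estimate satisfies
$$\mathbb E(\hat z_\gamma-z_\gamma)^2\ge\frac1{\mathcal I_\gamma+90N^2}.\tag{8}$$

**The information in a transcript.** For a transcript $\tau$ of positive probability, let $\varphi_{j,\tau}$ be the function $\pi_j(\tau,\cdot)$ of (1), normalized to be a density. By privacy, its values lie in $[m,me^\epsilon]$ for some $m\le1$. Hence $\varphi_{j,\tau}\le e^\epsilon$, and
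$$\sum_{S\ne\emptyset}d_S\,\theta_S(\varphi_{j,\tau})=\mathrm{Var}\,\varphi_{j,\tau}\le(me^\epsilon-1)(1-m)\le\frac1V .\tag{9}$$

By (1), the score for $z_\gamma$ is
$$\sum_{j}\frac{\mathbb E[\varphi_{j,\tau}\,e_\gamma]}{\mathbb E_{x\sim p_z}\varphi_{j,\tau}(x)},$$
and each denominator is at least $1/2$.

The summands are orthogonal. To see this, give each user a separate parameter vector. The expected product of two different summands is then a mixed second derivative of $\sum_\tau\Pr[\tau]=1$, and so is zero.

Let $\bar\theta_S$ be the mean of $\theta_S(\varphi_{j,\tau})$ over the prior, the transcript and a uniformly random $j$. We obtain
$$\frac1{c_S}\sum_{\gamma\sim S}\mathcal I_\gamma\le\frac{4n\,d_S\bar\theta_S}{c_S}\le2^{k+2}n\,\bar\theta_S .\tag{10}$$

**Building $\nu$.** We mix three distributions with equal weights.

1. Let $\nu_1$ give mass $Vd_S\bar\theta_S$ to each $S\in\mathcal S$ with $d_S>e^\epsilon$, and the remaining mass to the empty view. This is a distribution by (9). By (3), $\lambda_S(\nu_1)\ge\frac45\bar\theta_S$ for these sets.

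2. Consider the sets $S\in\mathcal S$ with $d_S\le e^\epsilon$. For all nonnegative weights on them, Theorem 2 and averaging give
$$\sum_Sw_S\bar\theta_S\le A_k\max_{d_U\le e^\epsilon}\sum_{S\subseteq U}w_S .$$
By the minimax theorem, there is a distribution $\nu_2$ on views with $d_U\le e^\epsilon$ such that $\Pr[S\subseteq U]\ge\bar\theta_S/A_k$ for all these sets. By (3), $\lambda_S(\nu_2)\ge\bar\theta_S/(17A_k)$.

3. Let $\nu_3$ be uniform on $\mathcal S$. Since $|\mathcal S|\le N$ and $d_S\le2^kN$, the assumption $n\ge(1+V)N^4$ gives $n\lambda_S(\nu_3)\ge2^{-k}N^2$.

For the mixture $\nu$, inequality (10) now gives
$$\frac1{c_S}\sum_{\gamma\sim S}\big(\mathcal I_\gamma+90N^2\big)\le C_k\,n\,\lambda_S(\nu)\qquad(S\in\mathcal S).$$

**Comparing errors.** Fix $T\in\mathcal W$. For $\gamma\sim S\subseteq T$, estimate $z_\gamma$ by $\hat z_\gamma=\sum_a\hat p_T(a)e_\gamma(a)$. Bessel's inequality, (8) and the convexity of $1/y$ give
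$$\mathrm{MSE}_T\ge\frac1{d_T}\sum_{\emptyset\ne S\subseteq T}\ \sum_{\gamma\sim S}\mathbb E(\hat z_\gamma-z_\gamma)^2
\ge\frac1{d_T}\sum_{\emptyset\ne S\subseteq T}\frac{c_S}{C_k\,n\lambda_S(\nu)} .$$

For unbiased estimates, replace the prior by the point $z=0$ and (8) by the Cramér–Rao bound. The term $90N^2$ disappears, so no condition on $n$ is needed. ∎

## 6 Optimizing Protocols for Arbitrary Workloads

Now let $\mathcal X$ be any finite set and $W:\mathcal X\to\mathbb R^Q$ any map. The goal is to estimate $W(p)=\mathbb E_{x\sim p}W(x)$ in squared Euclidean error. In this section we use the one-round model of [1]: all users run the same randomizer independently, and the aggregator is arbitrary.

A *$g$-sketch* is a randomizer with no privacy guarantee. The user draws a seed $\omega$ from a finite set, independently of her value. She reports $(\omega,H_\omega(x))$, where $H_\omega:\mathcal X\to[g]$. Let $R^g(n)$ be the minimax error of $g$-sketches with $n$ users, and let $R_\epsilon(n)$ be that of ε-LDP randomizers.

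Applying randomized response to a sketch can ruin it. For example, the sketch $\mathbf 1[x=\omega]$ rarely outputs 1, and false ones would swamp the true ones. We instead oversample rare outputs, which is affordable because $V$ does not depend on the domain size. The following lemma lets us do so whatever the aggregator is.

**Lemma 5.** *Let one randomizer have output law $P_p$ on population $p$, and write $P_p(a)$ for the mean of a function $a$ of its output. Fix a distribution $p_0$ and an integer $K\ge1$. Suppose that a report of a second randomizer yields estimates $Z(a)$, linear in $a$, such that for all $p$,*
$$\mathbb EZ(a)=P_p(a),\qquad \mathbb EZ(a)^2\le K\big(P_p(a^2)+P_{p_0}(a^2)\big).$$
*If $n$ reports of the first randomizer achieve worst-case error $R$, then $Kn$ reports of the second achieve worst-case error at most $4R$.*

*Proof.* Let $\tilde p=(p+p_0)/2$, $P=P_{\tilde p}$ and $a_0=a-P_{p_0}(a)$. From $K$ reports, form the linear functional
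$$L(a)=P_{p_0}(a)+\frac1{2K}\sum_{j=1}^KZ_j(a_0).$$
Then $L(1)=1$, $\mathbb EL(a)=P(a)$ and $\mathrm{Var}\,L(a)\le\frac12P(a_0^2)$.

The law of total variance gives $(P(a)-P_{p_0}(a))^2\le\mathrm{Var}_P(a)$, so $P(a_0^2)\le2\mathrm{Var}_P(a)$. Thus $\mathbb EL(a)^2\le P(a^2)$ for all $a$. In matrix form, $\mathbb E[LL^{\mathsf T}]\preceq\mathrm{diag}(P)$.

This order is preserved by tensor powers. So for $n$ independent copies of $L$, any function $F$ of $n$ outputs and any constant $c$,
$$\mathbb E\big((L_1\otimes\dots\otimes L_n)(F)-c\big)^2\le\mathbb E_{P^n}(F-c)^2 .$$
Apply this to each coordinate of the given aggregator, with $c$ the matching coordinate of $W(\tilde p)$. We obtain an estimate of $W(\tilde p)$ with error at most $R$. Double it and subtract $W(p_0)$. ∎

**Theorem 4 (Privacy and Compression).** *For every workload and all $n$, $g$ and $\epsilon>0$:*

*(a) $R_\epsilon(Kn)\le4R^g(n)$, where $K=\lceil16\max\{1,gV\}\rceil$.*

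*(b) $R^g(2n)\le4R_\epsilon(n)$ if $g\ge e^\epsilon+1$.*

*For $\epsilon\ge1$ and $g=\lceil e^\epsilon\rceil+1$, both parts apply and $K\le300$.*

*Proof.* (a) For each possible output $y=(\omega,c)$ of the sketch, let $\pi_y=\Pr[\omega]$ and $\mathcal X_y=H_\omega^{-1}(c)$. Write $y\ni x$ when $x\in\mathcal X_y$.

Choose $p_0$ to maximize $\sum_y\pi_y\ln p_0(\mathcal X_y)$. Its derivative toward any point mass is nonpositive, so
$$\sum_{y\ni x}\frac{\pi_y}{p_0(\mathcal X_y)}\le\sum_y\pi_y\le g\qquad\text{for all }x.$$
Hence the numbers
$$b_y=\frac{\pi_y}4\Big(1+\frac1{g\,p_0(\mathcal X_y)}\Big)$$
satisfy $\sum_{y\ni x}b_y\le1/2$ for all $x$.

**Encoding and Perturbing.** Order the outputs. The user draws and discloses a list that contains each $y$ independently with probability $b_y$. She finds the first listed $y\ni x$ and keeps it as her *token* with probability
$$\frac1{2\prod_{y'<y,\ y'\ni x}(1-b_{y'})}\le1 .$$
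In all other cases her token is a dummy. Each $y\ni x$ is thus the token with probability $b_y/2$. She reports the token through OUE. This is ε-LDP, since the list does not depend on $x$.

**Aggregation.** Let $Z(a)$ be the sum of $2\pi_ya(y)\tilde c(y)/b_y$ over the listed $y$. By (2), its mean given $x$ is $\sum_{y\ni x}\pi_ya(y)$. Its second moment is
$$4\sum_{y\ni x}\frac{\pi_y^2a(y)^2}{b_y}+4V\sum_y\frac{\pi_y^2a(y)^2}{b_y}
\le16\sum_{y\ni x}\pi_ya(y)^2+16gV\,P_{p_0}(a^2).$$
Average over $x\sim p$ and apply Lemma 5.

(b) This part is the usual rejection sampling [20, 21]. Let $q(y\mid x)$ be the ε-LDP randomizer, and fix a value $x_0$. The seed contains $g-1$ independent draws from $q(\cdot\mid x_0)$ and the coins for the following test. A user accepts a draw $y$ with probability $q(y\mid x)/(e^\epsilon q(y\mid x_0))$. She sends the index of the first accepted draw, or $g$ if there is none.

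She succeeds with probability $s=1-(1-e^{-\epsilon})^{g-1}\ge1/2$, whatever her value. The accepted draw then has law $q(\cdot\mid x)$. Let $Z(a)=a(y)/s$ on success and $Z(a)=0$ otherwise. Lemma 5 applies with $K=2$.

For the last claim, $gV\le4e^\epsilon(e^\epsilon+2)/(e^\epsilon-1)^2<18$ when $\epsilon\ge1$. ∎

## 7 Which Protocol to Use

For the most common marginal workload, the optimization over $\nu$ has a closed form.

**Theorem 5.** *Let $\mathcal W$ consist of all $k$-way tables over $D\ge k$ attributes of size $d$, and let $n\ge(1+V)N^4$. Up to factors depending only on $k$, the least value of $\max_T\mathrm{MSE}_T$ over all ε-LDP protocols is*
$$\frac1n\left(1+D^kd^kV+D^k\min\Big\{1,\frac{\ln d}\epsilon\Big\}^k\right).$$
*It is attained by uniformly random views of size $r=\min\{D,\max\{k,\lfloor\epsilon/\ln d\rfloor\}\}$.*

*Proof.* For these views, $\Phi_T\le(kD/r)^k(1+Vd^r)$. If $d^k>e^\epsilon$, then $r=k$, and (3) gives $\Phi_T\le C_kD^kd^kV$. Otherwise $d^r\le e^\epsilon$, and (3) gives $\Phi_T\le C_k(1+(D\ln d/\epsilon)^k)$. Theorem 1 gives the upper bound.

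Conversely, $\Phi_T(\nu)\ge2^{-k}/\lambda_T(\nu)$ for any $\nu$. The average of $\lambda_T(\nu)$ over $T\in\mathcal W$ is at most
$$\max_{k\le j\le D}\frac{(j/D)^k}{1+Vd^j}.$$
We bound this maximum in three ways.

- It is at most 1.
- It is at most $C_k/(D^kd^kV)$, because $j^kd^{k-j}\le C_k$.
- It is at most $C_k\max\{1,\epsilon/\ln d\}^k/D^k$, because $1/(1+Vd^j)\le\min\{1,e^\epsilon d^{-j}\}$.

Theorem 3 gives the lower bound. ∎

**Guideline.** For this workload, Theorem 5 gives the following choices.

| Budget | View size | $n\cdot\mathrm{MSE}_T$, up to constants |
|---|---|---|
| $\epsilon<k\ln d$ | $k$ | $D^kd^kV$ |
| $k\ln d\le\epsilon\le D\ln d$ | $\lfloor\epsilon/\ln d\rfloor$ | $(D\ln d/\epsilon)^k$ |
| $\epsilon>D\ln d$ | $D$ | $1$ |

So the exponential benefit of a larger budget lasts until one table fits into $e^\epsilon$ symbols. After that point, no protocol gains more than polynomially in ε.

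For any other marginal workload, choose $\nu$ to minimize the desired weighted sum or maximum of the $\Phi_T(\nu)$. This is a convex program. By Theorem 3, views with at most $\max\{k,\epsilon/\ln2\}$ attributes suffice, so the program has polynomial size for fixed $k$ and ε.

**Discussion.** Wang et al. noticed that $V$ is exactly four times the variance of binary randomized response, and asked why. Inequality (9) explains this. Take one attribute of size $d$, shrink the prior in the proof of Theorem 3, and let $n\to\infty$. The $d-1$ parameters share total information at most $(1+o(1))n/V$. The average error per value is therefore at least $(1-o(1))(1-1/d)^2V/n$. The factor $(1-1/d)^2$ equals $1/4$ at $d=2$ and tends to 1 as $d$ grows.

Our results have three limits. The constant $C_k$ from our proof is large, so constant-factor improvements over view protocols remain possible and may matter in practice. For biased estimates, Theorem 3 needs a large population; with few users, projecting onto valid tables can reduce the error. Finally, Theorem 4 covers only the one-round model stated there.

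## 8 Related Work

For one attribute, Ye and Barg [3] found the asymptotically optimal non-interactive protocol, and Pan [4] studies exact optimality. Duchi and Rogers [6] gave tight bounds for mean estimation at all ε under full interaction. Our passage from transcripts to Fisher information and the van Trees inequality follows Barnes, Chen and Özgür [11]. They bound the trace of the information matrix, while we must control how it is divided among the sets $S$. For binary attributes, the polynomial regime of Theorem 5 can already be derived from their method and the classical level-$k$ inequality.

Cormode, Kulkarni and Srivastava [7] compared protocols for marginals. Assigning users to views and running a frequency oracle on each view is the design of CALM [8]. Letting the number of sampled attributes grow with ε appears in [22]. McKenna et al. [9] optimize a randomizer numerically for a given workload. These works do not prove optimality among all protocols. The characterization in [5] concerns $\ell_\infty$ error, non-interactive protocols and ε below a constant. In the central model, Xiao et al. [23] use the same orthogonal decomposition to find optimal Gaussian mechanisms for marginals.

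Theorem 2 refines the level-$k$ inequality [13, 14]. Versions for large alphabets [15, 16] bound the total weight of functions that no small restriction makes much denser. Chang's lemma and Bloom's weighted refinement [19] find low-dimensional structure in a large spectrum. We know of no earlier bound that is tight for arbitrary weights. The partition in Lemma 2 resembles those in moment bounds for U-statistics [17], and the square-function estimate in Lemma 3 is of the type proved by Bourgain [18].

Chen, Kairouz and Özgür [10] showed that ε-LDP and about ε nats of communication give the same error for means and histograms. General compression of private protocols is due to [20, 21]. The new part of Theorem 4 is the opposite direction. Its proof borrows the optimality argument of Kiefer and Wolfowitz [24] and consistent sampling as in min-hashing [25].

## 9 Conclusion

One call to OLH or OUE on a random set of attributes is optimal, up to a constant, for every marginal workload of bounded order and every privacy level. Neither interaction nor a more elaborate joint encoding changes the order of the error. For general linear workloads in one round, a privacy budget ε ≥ 1 is worth as much as a sketch with about $e^\epsilon$ values. It remains open to find the best dependence of Theorem 2 on $k$, and to characterize biased protocols for small populations.
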